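\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{Growth of the Minimal State Dimension in Small-Noise Uncertainty Propagation on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
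\maketitle

\begin{abstract}
This paper studies how many variables a recursive method must store to propagate the group-theoretic mean and covariance on a connected matrix Lie group.
The drift and noise coefficients vary with time but not with the state, and the noise variance is proportional to a small parameter $\eps$.
The method may use any variables that it updates continuously.
When the Lie algebra is that of an algebraic group, we prove that the least number of variables giving an error $O(\eps^{k+1})$ on bounded time intervals is $k^{\gamma}$ up to constant factors.
Here $\gamma$ is the Gelfand--Kirillov dimension of an explicit quotient of the enveloping algebra, and a linear differential equation attains the rate.
The exponent is $1$ on $SE(2)$ and $3$ on $SO(3)$, $SE(3)$, and $SE_2(3)$.
If the complexified Lie algebra is simple with Coxeter number $\hh$, it is $4\hh-5$ in types A, D, E, it is $4\hh-6$ in types B, C, F, and it is $14$ in type G.
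For every connected matrix group, the number of variables stays bounded as $k$ grows if and only if the group is nilpotent.
\end{abstract}

\begin{IEEEkeywords}
Uncertainty propagation, matrix Lie group, moment closure, minimal realization, enveloping algebra
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} filter on a Lie group carries a few numbers from one time step to the next, usually a mean and a covariance matrix.
In Euclidean space with state-independent coefficients, these numbers obey closed equations.
On a group such as $SO(3)$ or $SE(3)$, their equations involve higher moments even for the simplest kinematic model.
This paper determines how fast the number of stored variables must grow with the required order of accuracy.

Existing methods work at a fixed low order.
The invariant extended Kalman filter propagates a linearized error \cite{barrau}.
In \cite{wang,barfoot}, the Baker--Campbell--Hausdorff (BCH) formula supplies the next correction.
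The closest work to ours is that of Ye, Jayaraman, and Chirikjian \cite{ye}, who derive an infinite hierarchy for the mean, the covariance, and the higher moments from the Fokker--Planck equation.
They close it by quadrature or truncation and leave the error unanalyzed, a question regarded as very hard in the moment closure literature \cite{kuehn}.
Related equations appear in \cite{ye2,kieffer}.
In \cite{zhu}, a third moment is identified as the statistic that Gaussian closure loses when a product of two poses enters a nonlinear observation.

Exact closure is known in special situations.
The moments of the matrix entries obey linear equations \cite{brockett}, but the group-theoretic mean and covariance are defined through the logarithm.
Nilpotent or triangular structure gives finite systems or finite formulas in \cite{marcus,clausel,feng}.
In the negative direction, \cite{hms} excludes exact finite-dimensional filters for the cubic sensor, where the obstruction comes from the measurement.
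These works do not say whether some other choice of variables closes the hierarchy of \cite{ye}, or what a given order of accuracy costs.

We answer both questions for time-varying, state-independent coefficients and small noise.
On a non-nilpotent group, no finite set of continuously updated variables closes the hierarchy.
When the Lie algebra is that of an algebraic group, order $k$ costs $k^{\gamma}$ variables up to constant factors.
We compute $\gamma$ for all Lie algebras with simple complexification and for the common rigid-body groups.
It is often far below the dimension $N$ of the group.
Storing all moments up to a degree proportional to $k$ takes about $k^N$ variables, which is $k^6$ on $SE(3)$ and $k^{n^2-1}$ on $SU(n)$.
The optimal rates are $k^3$ and $k^{4n-5}$.
We also show that on $SO(3)$ a continuous method storing only a mean and a covariance cannot reach third order in the noise variance.

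Several tools are borrowed.
Measuring state dimension by the rank of a pairing between past and future inputs comes from realization theory \cite{fliess}.
The Borsuk--Ulam theorem is used as in nonlinear approximation \cite{devore}, and our zero estimate is of a kind familiar in transcendence theory \cite{shidlovskii}.
Deformed Verma modules and the translation argument go back to Jantzen \cite{jantzen}.
Two deeper facts from representation theory are quoted in Appendix~\ref{app:mean}.

Section~\ref{sec:back} fixes the notation and the model.
Section~\ref{sec:theory} contains the general theory, Section~\ref{sec:rigid} applies it to rigid bodies, and Section~\ref{sec:concl} concludes.
The longer proofs are collected in the Appendix.

\section{Background}\label{sec:back}

Section~\ref{sec:lie} defines the growth exponent of a function on a group.
Section~\ref{sec:sde} describes the stochastic model and its small-noise expansion.
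Standard facts about enveloping algebras can be found in \cite{dixmier}.

\subsection{Lie derivatives and their growth}\label{sec:lie}

Let $G$ be a connected real matrix Lie group of dimension $N\ge1$, with identity $e$ and Lie algebra $\g$.
A basis $E_1,\dots,E_N$ identifies $\g$ with $\mathbb{R}^N$, and we write $\x(g)=\log^\vee g$ near $e$.
We say that $G$ is of \emph{algebraic type} if $\g$ is isomorphic to the Lie algebra of a real matrix group defined by polynomial equations.
Semisimple groups, nilpotent groups, and the Euclidean groups $SE(n)$ are examples.

Let $U$ be the enveloping algebra of $\g$, and let $U_n$ be the span of the products of at most $n$ elements of $\g$.
The \emph{symbol} of an element of $U$ is its top-degree part in the symmetric algebra $S(\g)$.
Commutators induce the Poisson bracket $\{\cdot,\cdot\}$ on symbols.
For a smooth function or a formal power series $f$ at $e$, define
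\begin{equation}
\langle Y_1\cdots Y_n,f\rangle\doteq
\partial_{s_1}\cdots\partial_{s_n}\big|_{s=0}\,f(e^{s_1Y_1}\cdots e^{s_nY_n}),
\qquad f_P(g)\doteq\langle P,f(\,\cdot\,g)\rangle .
\end{equation}
Then $\langle P',f_P\rangle=\langle PP',f\rangle$, and the Taylor series of $f_P(e^X)$ is $\sum_l\langle PX^l,f\rangle/l!$.

For a power series $f$, possibly vector-valued, $I(f)\doteq\{P\in U:f_P=0\}$ is a right ideal.
Let $V(f)$ be the complex zero set of the symbols of its elements, and put $\gamma(f)\doteq\dim V(f)$, with $\gamma(0)=0$.
By Hilbert's theorem, $\dim\{f_P:P\in U_n\}$ is a polynomial in $n$ of degree $\gamma(f)$ for large $n$.
Thus $\gamma(f)$ is the Gelfand--Kirillov dimension of $U/I(f)$.

\begin{lemma}\label{lem:calc}
(a) We have $\gamma(f+f')\le\max\{\gamma(f),\gamma(f')\}$ and $\gamma(ff')\le\gamma(f)+\gamma(f')$.
The exponent of a vector is the largest exponent of its components.
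Matrix coefficients of finite-dimensional representations have exponent $0$.

(b) Left and right Lie derivatives do not increase $\gamma$.
Pullback by a surjective homomorphism preserves it.

(c) The ideals $I(\x)$ and $I(\x\x^T)$ are two-sided.
\end{lemma}
\begin{proof}
Part (a) follows from linearity and the Leibniz rule.
For (b), note that $(f_Y)_P=f_{YP}$, that right derivatives commute with $f\mapsto f_P$, and that a surjective homomorphism maps $U_n$ onto its counterpart.
Both functions in (c) transform under conjugation by a representation $\tau$.
Hence $\langle YPP',f\rangle=\langle PP'Y,f\rangle+\tau(Y)\langle PP',f\rangle$, which vanishes for $P\in I(f)$.
\end{proof}

Throughout, $p=1$ refers to the mean alone and $p=2$ to the mean together with the covariance.
We set $F=\x$ for $p=1$ and $F=(\x,\x\x^T)$ for $p=2$, and define
\begin{equation}
\cA\doteq U/I(F),\qquad \cA_n\doteq\text{image of }U_n\text{ in }\cA,\qquad \gamma_p\doteq\gamma(F).
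\end{equation}
The exponents $\gamma_1\le\gamma_2$ depend only on the complexification of $\g$.

\subsection{Small-noise expansion of the mean and covariance}\label{sec:sde}

Consider the Stratonovich equation
\begin{equation}\label{eq:sde}
(g^{-1}dg)^\vee=\boldsymbol{h}(t)\,dt+\sqrt{\eps}\,H(t)\;\circledS\;d\boldsymbol{W},\qquad g(0)=e,
\end{equation}
with bounded deterministic inputs $\boldsymbol{h}(t)\in\mathbb{R}^N$ and $H(t)\in\mathbb{R}^{N\times N}$.
Let $\bar g$ be the solution for $\eps=0$.
The error $\xi=g\bar g^{-1}$ is a diffusion with left-invariant generator $\eps Q(t)$, where
\begin{equation}
Q(t)=\tfrac12\sum_j\big(\Ad(\bar g(t))H_j(t)\big)^2\in U_2
\end{equation}
and $H_j$ is the $j$th column of $H$.
Iterating Dynkin's formula gives, for smooth compactly supported $f$,
\begin{equation}\label{eq:dyson}
\mathbb{E}f(\xi(T))=\sum_{j=0}^k\eps^j\langle S_j,f\rangle+O(\eps^{k+1}),
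\qquad S_j=\int_{0<t_1<\dots<t_j<T}Q(t_1)\cdots Q(t_j)\,dt .
\end{equation}
The constant depends only on $k$, $T$, a bound on the inputs, and bounds on the derivatives of $f$.

Extend $\x$ to a smooth compactly supported map on $G$.
As in \cite{ye}, the mean and covariance are defined by
\begin{equation}\label{eq:mean}
\mathbb{E}\,\x(g\mu^{-1})=\boldsymbol{0},\qquad \Sigma=\mathbb{E}\,(\x\x^T)(g\mu^{-1}).
\end{equation}
Write $\mu=e^y\bar g$.
By (\ref{eq:dyson}), the map $\Psi(y)=\mathbb{E}\,\x(\xi e^{-y})$ equals $-y+O(\eps)$ in the $C^1$ norm on a fixed small ball.
For small $\eps$ it has exactly one zero $y$ there, and this is the mean that we use.
Any $y'$ in the ball satisfies
\begin{equation}\label{eq:stab}
|y'-y|\le2|\Psi(y')|.
\end{equation}

The choice of extension is immaterial.
By (\ref{eq:dyson}), $\xi(T)$ lies outside a given neighborhood of $e$ with probability $O(\eps^k)$ for every $k$, and its entries have bounded moments.
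So any measurable extension of polynomial growth, such as the principal logarithm on $SO(n)$ or $SE(n)$, changes a solution of (\ref{eq:mean}) near $\bar g$ by less than every power of $\eps$.

\section{Propagating Uncertainty with the Fewest Variables}\label{sec:theory}

Section~\ref{sec:main} states the two main theorems.
Section~\ref{sec:upper} constructs a propagator, and Section~\ref{sec:lower} shows that its size has the optimal growth.

\subsection{Propagators and their dimension}\label{sec:main}

Let the inputs take constant values $(\boldsymbol{h}_t,H_t)$ on the intervals $(t-1,t]$, $t=1,2,\dots$.
Other step lengths are obtained by rescaling the inputs.
A \emph{propagator with $d$ variables} consists, for each $\eps$, of an initial state $z_0\in\mathbb{R}^d$ and a recursion
\begin{equation}
z_t=\phi_{\eps,t}(z_{t-1},\boldsymbol{h}_t,H_t)\in\mathbb{R}^d,\qquad
(\hat\mu_t,\hat\Sigma_t)=\omega_{\eps,t}(z_t),
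\end{equation}
where $\phi_{\eps,t}$ is continuous and $\omega_{\eps,t}$ is arbitrary.
No regularity in $\eps$ is assumed.
A well-posed differential equation driven by the inputs gives a propagator through its flow.

The propagator has \emph{order $k$} if, for every $T$,
\begin{equation}
\|\hat\mu_T-\mu(T)\|+\|\hat\Sigma_T-\Sigma(T)\|=O(\eps^{k+1})\qquad(\eps\to0)
\end{equation}
uniformly on bounded sets of inputs.
For $p=1$ the covariance is omitted.
Let $d_p(k)$ be the least number of variables in a propagator of order $k\ge1$.
It is nondecreasing in $k$, and it is at least $1$ because the mean depends on the drift.

\begin{theorem}\label{thm:main}
Consider the model (\ref{eq:sde}) on a connected matrix Lie group $G$, and let $p\in\{1,2\}$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $d_p(k)\le Ck^{\gamma_p}$ for all $k$.
\item[(ii)] If $G$ is of algebraic type, there is $c>0$ such that $d_p(k)\ge ck^{\gamma_p}$ for all $k$.
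\item[(iii)] The sequence $d_p(k)$ is bounded if and only if $G$ is nilpotent.
\end{enumerate}
\end{theorem}

An exact propagator would have every order, so none exists on a non-nilpotent group.
The lower bounds also apply to methods designed for any larger class of models, such as the state-dependent drifts of \cite{ye}.

\begin{theorem}\label{thm:simple}
Suppose that the complexification of $\g$ is simple, with Coxeter number $\hh$.
Then $\gamma_1=2\hh-2$ and
\begin{equation}\label{eq:gamma2}
\gamma_2=\begin{cases}
4\hh-5&\text{in types }\mathrm{A}_n,\ \mathrm{D}_n,\ \mathrm{E}_6,\ \mathrm{E}_7,\ \mathrm{E}_8,\\
4\hh-6&\text{in types }\mathrm{B}_n,\ \mathrm{C}_n\ (n\ge2),\ \mathrm{F}_4,\\
14&\text{in type }\mathrm{G}_2 .
\end{cases}
\end{equation}
Moreover, $\gamma(ff')\le\gamma_2$ whenever $f$ and $f'$ are components of $\x$ or Lie derivatives of them.
\end{theorem}
\begin{proof}
Appendix~\ref{app:mean} treats the mean and Appendix~\ref{app:cov} treats the covariance.
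\end{proof}

These exponents can be smaller than $N$ because the logarithm satisfies invariant differential equations.
For example, on $SO(3)$ the rotation angle $\theta$ and the Laplacian $\Delta=\sum E_i^2$ satisfy $\Delta\theta^2=2+2\theta\cot(\theta/2)$ and $\Delta^2\theta^2=-2$.
Taking the gradient gives $\Delta^2\x=0$ near $e$.
For general groups we have the following bounds.

\begin{prop}\label{prop:nil}
If $\mathfrak{n}$ is a nilpotent ideal of $\g$, then $\gamma_2\le\dim(\g/\mathfrak{n})$.
If $\g$ is not nilpotent, then $\gamma_1\ge1$.
\end{prop}
\begin{proof}
Let $\mathfrak{n}$ have nilpotency class $c$.
By the BCH formula, $\langle Y_1\cdots Y_n,\x\rangle$ is a multilinear Lie polynomial, so it vanishes when more than $c$ of the $Y_i$ lie in $\mathfrak{n}$.
By the Leibniz rule, every monomial with more than $2c$ factors in $\mathfrak{n}$ lies in $I(F)$.
Counting the remaining Poincar\'e--Birkhoff--Witt (PBW) monomials gives the first claim.

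If $\g$ is not nilpotent, Engel's theorem gives complex $Z$ and $Y\neq0$ with $[Z,Y]=\lambda Y$ and $\lambda\ne0$.
The formula for the inverse right Jacobian gives
\[
\sum_l\frac{s^l}{l!}\langle Z^lY,\x\rangle=\frac{s\lambda}{1-e^{-s\lambda}}\,Y .
\]
The right side has poles.
The left side would be entire in $s$ if $U/I(\x)$ were finite-dimensional.
\end{proof}

\subsection{A linear propagator}\label{sec:upper}

Choose a linear projection $\pi:\cA_{2k+2}\to\cA_{2k}$.
The propagator stores $\bar g$, $\Ad(\bar g)$, and the solution of
\begin{equation}\label{eq:linear}
\frac{d\hat S}{dt}=\eps\,\pi\big(\hat S\,Q(t)\big),\qquad \hat S(0)=1,\qquad \hat S(t)\in\cA_{2k}.
\end{equation}
The analytic function $F_{\hat S}$ does not depend on the representative of $\hat S$ in $U$.
The output is defined by
\begin{equation}\label{eq:output}
\x_{\hat S}(e^{-\hat y})=\boldsymbol{0},\qquad \hat\mu=e^{\hat y}\bar g,\qquad
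\hat\Sigma=(\x\x^T)_{\hat S}(e^{-\hat y}),
\end{equation}
where $\hat y$ is sought in a fixed small ball.
If there is no unique solution, the output is arbitrary.

\begin{prop}\label{prop:upper}
The propagator (\ref{eq:linear}), (\ref{eq:output}) has order $k$ and uses $\dim\cA_{2k}+O(1)$ variables.
\end{prop}
\begin{proof}
Since $S_j\in U_{2j}$, the projection does not affect the first $k$ Picard iterates of (\ref{eq:linear}).
Thus $\hat S=\sum_{j\le k}\eps^jS_j+O(\eps^{k+1})$ in $\cA_{2k}$.
By (\ref{eq:dyson}),
\[
F_{\hat S}(e^{-y'})=\mathbb{E}F(\xi e^{-y'})+O(\eps^{k+1})
\]
uniformly for $y'$ in the ball.
The map $y'\mapsto\x_{\hat S}(e^{-y'})$ is $-y'+O(\eps)$ in $C^1$, so $\hat y$ exists and is unique for small $\eps$.
Now (\ref{eq:stab}) gives $\hat y-y=O(\eps^{k+1})$, and the estimate for $\hat\Sigma$ follows.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

White noise acts on the distribution only through squares of elements of $\g$ and their commutators.
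Define
\begin{equation}
\cL_1\doteq\operatorname{span}\{X^2:X\in\g\},\qquad \cL_{j+1}\doteq[\cL_1,\cL_j],
\end{equation}
so that $\cL_j\subseteq U_{j+1}$.
We test a change $P$ in the distribution by adding further noise in one direction $X$.
This reveals the even part
\begin{equation}
\ev(P)(g)\doteq F_P(g)+F_P(g^{-1}),\qquad
\ev(P)(e^X)=2\sum_l\frac{\langle PX^{2l},F\rangle}{(2l)!}.
\end{equation}
Put $r_n\doteq\dim\ev(\cL_1+\dots+\cL_n)$.
The first lemma shows that a propagator must remember whatever these tests reveal.
The other two show that they reveal enough, and at a low enough order.

\begin{lemma}\label{lem:sep}
For $m\ge0$, $d_p(2m+1)$ is at least the rank of the linear map that sends $P\in\cL_1+\dots+\cL_{m+1}$ to the Taylor polynomial of degree $2m$ of $\ev(P)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $C$ such that $\dim\cA_n\le C(1+r_{n+3})$ for all $n$.
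\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{lemma}\label{lem:zero}
If $G$ is of algebraic type, there is a constant $C$ such that, for all $n$ and all $P\in U_n$, the series $\ev(P)$ is zero or vanishes at $e$ to order at most $C(n+1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:upper}.
For each $n$ there is $m\ge n$ such that the elements of $\ev(\cL_1+\dots+\cL_n)$ are determined by their Taylor polynomials of degree $2m$.
For $n\ge3$, Lemmas~\ref{lem:sep} and \ref{lem:count} then give
\[
d_p(2m+1)\ge r_n\ge C^{-1}\dim\cA_{n-3}-1 .
\]
If $G$ is of algebraic type, Lemma~\ref{lem:zero} allows $m=O(n)$, and monotonicity of $d_p$ proves (ii).
For every $G$, the same inequality and (i) show that $d_p$ is bounded exactly when $\gamma_p=0$.
By Proposition~\ref{prop:nil}, this happens exactly when $G$ is nilpotent.
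\end{proof}

\section{Propagating Uncertainty for Rigid Bodies}\label{sec:rigid}

This section evaluates the exponents for the groups used in attitude and pose estimation.
It then gives an explicit bound at third order.

\subsection{Exponents of motion groups}

\begin{corollary}\label{cor:rigid}
(a) On $SE(2)$, $\gamma_1=\gamma_2=1$.

(b) If $G$ is as in Theorem~\ref{thm:simple} and acts on $\g^K$ by the adjoint action, then $G\ltimes\g^K$ has the same exponents as $G$.
This covers the tangent and cotangent bundle groups of $G$, as well as $SE(3)$ and $SE_2(3)=SO(3)\ltimes(\mathbb{R}^3)^2$.

(c) If two groups have exponents $\gamma_p$ and $\gamma_p'$, their direct product has exponents $\max\{\gamma_1,\gamma_1'\}$ and $\max\{\gamma_2,\gamma_2',\gamma_1+\gamma_1'\}$.

(d) For $n\ge2$, $\gamma_p(SO(n))\le\gamma_p(SE(n))\le\gamma_p(SO(n+1))$.
\end{corollary}
\begin{proof}
Part (a) is a case of Proposition~\ref{prop:nil}.
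In (b), the logarithm of $(R,v_1,\dots,v_K)$ is $(\x(R),J_l^{-1}v_1,\dots,J_l^{-1}v_K)$.
The entries of the inverse left Jacobian $J_l^{-1}$ are Lie derivatives of $\x(R)$, and the entries of the $v_j$ are matrix coefficients.
So Lemma~\ref{lem:calc} and Theorem~\ref{thm:simple} apply.
For (c), the derivatives of $f(g)f'(g')$ span the tensor product of the two spaces of derivatives, so the exponents add.

The first inequality in (d) follows by pullback.
For the second, $\dim\cA_j$ is the rank of the array $\langle PP',F\rangle$, where $P$ and $P'$ are words in the basis and $P$ has length at most $j$.
Its entries are polynomials in the structure constants, so the rank cannot increase in a limit.
The Lie algebra of $SE(n)$ is a limit of copies of that of $SO(n+1)$.
\end{proof}

Table~\ref{tab} lists some values.
All of these groups are of algebraic type.

\begin{table}[!h]\small
\begin{center}
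\begin{tabular}{||l c c c||}
\hline
Group & $N$ & $\gamma_1$ & $\gamma_2$\\
\hline\hline
nilpotent & any & $0$ & $0$\\
$SE(2)$ & $3$ & $1$ & $1$\\
$SO(3)$ & $3$ & $2$ & $3$\\
$SE(3)$, $SO(3)\times\mathbb{R}^3$ & $6$ & $2$ & $3$\\
$SE_2(3)$ & $9$ & $2$ & $3$\\
$SL(n,\mathbb{R})$, $SU(n)$, $n\ge2$ & $n^2-1$ & $2n-2$ & $4n-5$\\
$SO(n)$, $n\ge5$ odd & $n(n-1)/2$ & $2n-4$ & $4n-10$\\
$SO(n)$, $n\ge6$ even & $n(n-1)/2$ & $2n-6$ & $4n-13$\\
$\mathrm{E}_8$ & $248$ & $58$ & $115$\\
\hline
\end{tabular}
\caption{Up to constant factors, order $k$ for the model (\ref{eq:sde}) takes $k^{\gamma_1}$ variables for the mean and $k^{\gamma_2}$ for the mean and covariance.}\label{tab}
\end{center}
\end{table}

\subsection{An order barrier on $SO(3)$}

\begin{corollary}\label{cor:barrier}
On $SO(3)$, $d_2(3)\ge16$.
In particular, a propagator that stores only a $3\times3$ matrix and a symmetric $3\times3$ matrix cannot give the mean and covariance with error $O(\eps^4)$.
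\end{corollary}
\begin{proof}
We use Lemma~\ref{lem:sep} with $m=1$ and complexify $\g$ to $\mathfrak{sl}_2$.
The map $P\mapsto\langle P,\x\x^T\rangle$ is injective on the six-dimensional space $\cL_1$.
It vanishes on $\cL_2$, because $\x\x^T$ is invariant under inversion and so $\langle X^2Y^2,\x\x^T\rangle=\langle Y^2X^2,\x\x^T\rangle$.
It remains to find rank ten on $\cL_2$.

The Casimir element is central.
Hence $\cL_2$ is a quotient of the exterior square of the five-dimensional irreducible module, which is the sum of the irreducible modules of dimensions $3$ and $7$.
The map in Lemma~\ref{lem:sep} is equivariant, so it suffices to detect each of them.
For the standard nilpotent matrices $Y_\pm\in\mathfrak{sl}_2$,
\[
\log(e^{sY_+}e^{tY_-})=\Big(1-\frac{st}{6}+\frac{s^2t^2}{30}-\cdots\Big)\Big(sY_++tY_-+\frac{st}{2}[Y_+,Y_-]\Big).
\]
The coefficient of $s^2t^2$ gives $\langle[Y_+^2,Y_-^2],\x\rangle=-\frac23[Y_+,Y_-]\ne0$, which detects the three-dimensional module.
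The element $Y_+^3$ lies in $\cL_2$, since $[ZY_++Y_+Z,Y_+^2]=8Y_+^3$ for $Z=[Y_+,Y_-]$.
It generates the seven-dimensional module, and the coefficient of $s^3t^2$ gives $\langle Y_+^3Y_-^2,\x\rangle\ne0$.
\end{proof}

Thus no choice of sigma points or quadrature rule raises a mean-and-covariance method on $SO(3)$ to third order.

\section{Conclusion}\label{sec:concl}

For small noise and time-varying, state-independent coefficients, the cost of uncertainty propagation is governed by the differential equations that the logarithm satisfies.
On groups of algebraic type, a linear equation in a quotient of the enveloping algebra has the optimal number of variables up to a constant factor.
A fixed number of variables suffices for all orders only on nilpotent groups.

Our error constants depend on the order and on the time horizon, and the upper bounds do not cover state-dependent drift.
The sharp lower bound for groups not of algebraic type remains open, as does a formula for the exponents in terms of the root data of a general Lie algebra.

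\appendices

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Put $k=2m+1$ and use only inputs with zero drift.
The space $\cL_1$ is identified with the symmetric matrices, and every positive definite $Q\in\cL_1$ comes from a noise matrix that depends continuously on $Q$.

\emph{1) Reachable expansions.}
Let $\eta$ be an indeterminate and work in $U[\eta]/(\eta^{k+1})$.
The Lie algebra generated by $\eta\cL_1$ is $\bigoplus_{j=1}^k\eta^j\cL_j$.
It is nilpotent and finite-dimensional.
Its exponential is a Lie group $\Gamma$, every element of which is a finite product
\[
S(\boldsymbol{Q})=e^{\eta Q_1}\cdots e^{\eta Q_T},\qquad \boldsymbol{Q}=(Q_1,\dots,Q_T)\in\cL_1^T .
\]
For some $T$, the image of this polynomial map has positive measure.
By Sard's theorem the map is a submersion somewhere, and hence on a dense open set.
So there is a compact neighborhood of some $S_0\in\Gamma$ on which it has a continuous section $\sigma$ whose values are positive definite tuples.

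For $S\in\Gamma$, the equation $\langle Se^{-y},\x\rangle=0$ has a unique solution $y(S)\in\eta\g[\eta]/(\eta^{k+1})$.
It is found degree by degree, because $\langle e^{-y},\x\rangle=-y$.
Put
\[
\Phi(S)=\big(y(S),\ \langle Se^{-y(S)},\x\x^T\rangle\big),
\]
omitting the second entry when $p=1$.
The map $\Phi$ is polynomial.

Write $[\,\cdot\,]_\eps$ for evaluation at $\eta=\eps$ of the representative of degree at most $k$.
On bounded subsets of finite-dimensional subspaces, evaluation respects products up to $O(\eps^{k+1})$.
By (\ref{eq:dyson}) and (\ref{eq:stab}), the true pair $(y,\Sigma)$ for a positive definite input $\boldsymbol{Q}$ is $[\Phi(S(\boldsymbol{Q}))]_\eps+O(\eps^{k+1})$.

\emph{2) Two pasts with the same state.}
Let $r$ be the rank in the lemma.
Choose $P_1,\dots,P_r$ with $P_i\in\cL_{j_i}$ and $j_i\le m+1$, whose images are independent.
For $a$ in the unit sphere of $\mathbb{R}^r$, put $P_a=\sum a_iP_i$ and
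\[
R_a=\exp\Big(\delta\sum_ia_i\,\eps^{m+1-j_i}\eta^{j_i}P_i\Big)\in\Gamma,\qquad S_a=R_aS_0 .
\]
Fix $\delta>0$ so small that $S_a$ lies in the domain of $\sigma$ for all $a$ and all $\eps\le1$.

Suppose that a propagator of order $k$ has fewer than $r$ variables.
By the Borsuk--Ulam theorem, for each $\eps$ there is a unit vector $a$ such that the inputs $\sigma(S_a)$ and $\sigma(S_{-a})$ lead to the same state.
The outputs then agree after every common continuation.
Therefore
\begin{equation}\label{eq:agree}
\big[\Phi(S_aS(\boldsymbol{Q}'))-\Phi(S_{-a}S(\boldsymbol{Q}'))\big]_\eps=O(\eps^{k+1})
\end{equation}
uniformly for $\boldsymbol{Q}'$ in a fixed ball of positive definite tuples in $\cL_1^{T+1}$.
The left side is a polynomial of bounded degree in $\boldsymbol{Q}'$.
By equivalence of norms, (\ref{eq:agree}) holds uniformly on every bounded subset of $\cL_1^{T+1}$, whether or not its elements are positive.

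\emph{3) Cancelling the past.}
If $\sigma(S_{-a})=(Q_1,\dots,Q_T)$, take $\boldsymbol{Q}'=(-Q_T,\dots,-Q_1,X^2)$ with $|X|\le1$.
Then (\ref{eq:agree}) compares $S=R_a^2e^{\eta X^2}$ with $e^{\eta X^2}$.
Since $\x(e^{sX})=sX$, we have $y(e^{\eta X^2})=0$.
Hence $[y(S)]_\eps=O(\eps^{k+1})$, and so $[Se^{-y(S)}]_\eps=[S]_\eps+O(\eps^{k+1})$.
The definition of $\Phi$ now gives
\[
\big[\langle(R_a^2-1)e^{\eta X^2},F\rangle\big]_\eps=O(\eps^{2m+2}).
\]
Also $[R_a^2-1]_\eps=2\delta\eps^{m+1}P_a+O(\eps^{2m+2})$.
It follows that
\[
\sum_{l=0}^m\frac{\eps^l}{l!}\langle P_aX^{2l},F\rangle=O(\eps^{m+1})\qquad(|X|\le1).
\]
The terms have different degrees in $X$, so each of them obeys this bound.
Thus $\langle P_aX^{2l},F\rangle=O(\eps)$ for all $l\le m$.
As $\eps\to0$, this contradicts $|a|=1$ and the choice of the $P_i$.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We complexify all spaces.
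Choose a regular element $Z\in\g$.
The generalized null space $\ft$ of $\operatorname{ad}Z$ is a nilpotent subalgebra.
A vector in a generalized eigenspace of $\operatorname{ad}Z$ is said to have that eigenvalue as its \emph{weight}.
Weights add under products and brackets.
Fix a basis $Y_1,\dots,Y_N$ of $\g$ made of weight vectors.
Let $U_n'$ be the sum of the nonzero weight spaces of $U_n$, and let $\cA_n'$ be its image in $\cA$.

\emph{1) The noise generates all nonzero weights.}
We claim that
\begin{equation}\label{eq:gen}
U_n'\subseteq\g+\cL_1+\dots+\cL_{n-1}.
\end{equation}
Let $\mathcal{P}_n\subseteq S^n(\g)$ be the space of degree-$n$ parts of elements of $\cL_{n-1}$.
Then $\mathcal{P}_2=S^2(\g)$ and $\{S^2(\g),\mathcal{P}_n\}\subseteq\mathcal{P}_{n+1}$.
Assume that $\mathcal{P}_n$ contains all elements of $S^n(\g)$ of nonzero weight, and take a monomial of degree $n+1$ and weight $\lambda\ne0$.
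Its factors cannot all have weight $\lambda$.
So it can be written as $Yf$, where $Y$ is a basis vector and $f$ has nonzero weight.

The operator $\{Z,\cdot\}$ is invertible on every nonzero weight space.
Hence there are weight vectors $f_1,f_2\in\mathcal{P}_n$ with $\{Z,f_1\}=f$ and $\{Z,f_2\}=\{Y,f_1\}$.
Then
\[
Yf=\{ZY,f_1\}-\tfrac12\{Z^2,f_2\}\in\mathcal{P}_{n+1}.
\]
So the assumption holds for all $n\ge2$.
Each $\cL_j$ is stable under $\operatorname{ad}Z$, so a symbol lifts to an element of the same weight.
Induction on the degree proves (\ref{eq:gen}).

\emph{2) Even parts suffice.}
Put $\mathcal{E}=\ev(U_{n+3}')$.
By (\ref{eq:gen}), $\dim\mathcal{E}\le N+r_{n+2}$.
For a basis vector $Y$, define the commuting operators
\[
af(g)=\partial_s|_{0}f(e^{sY}g),\qquad bf(g)=\partial_s|_{0}f(ge^{sY}).
\]
With $f=F_P$ and $\check f(g)=f(g^{-1})$, we have $\ev(PY^l)=a^lf+(-b)^l\check f$.
Therefore
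\begin{equation}\label{eq:parity}
\ev(PY^{l+1})+b\ev(PY^l)=a^l(a+b)F_P .
\end{equation}
Let $P\in U_n$ have nonzero weight.
Either $PY$ has nonzero weight, or both $PY^2$ and $PY^3$ do.
Using (\ref{eq:parity}) with $l=0$ or $l=2$, we obtain
\[
D_YF_P\in\mathcal{E}+b\mathcal{E}+a^2\mathcal{E}+a^2b\mathcal{E},\qquad D_Y\doteq a^2(a+b).
\]
By linearity this holds for all $P\in U_n'$.

If a nonzero series is killed by every $D_{Y_i}$, its lowest homogeneous part is killed by every $\partial_i^3$, in the exponential coordinates of the basis.
That part has degree at most $2N$.
So the common kernel of the $D_{Y_i}$ embeds in a space of Taylor polynomials of degree $2N$.
Consequently
\begin{equation}\label{eq:nonzero}
\dim\cA_n'\le C+4N(N+r_{n+2}).
\end{equation}

\emph{3) Weight zero.}
By the PBW theorem, the zero weight space of $U_n$ lies in $U_n(\ft)+\sum_{Y_i\notin\ft}U_{n-1}'Y_i$.
The image of the last sum in $\cA$ has dimension at most $N\dim\cA_{n-1}'$.
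On the image of $U_n(\ft)$, consider the map $P\mapsto(PY_i)_{Y_i\notin\ft}$, whose components lie in $\cA_{n+1}'$.

If $P$ is in its kernel, then $\langle PP',F\rangle=0$ for $P'\in\sum_{Y_i\notin\ft}Y_iU$.
This sum and $U(\ft)$ together span $U$, so $F_P$ is determined by its restriction to $\exp\ft$.
Since $\ft$ is nilpotent and $P\in U(\ft)$, the BCH formula shows that this restriction is a polynomial whose degree is bounded independently of $P$.
The kernel therefore has bounded dimension.
Altogether $\dim\cA_n\le C+(2N+1)\dim\cA_{n+1}'$, and (\ref{eq:nonzero}) completes the proof.

\section{Proof of Lemma~\ref{lem:zero}}\label{app:zero}

\emph{1) Restriction to a generic curve.}
The statement involves only $\g$, so we may assume that $G$ is open in a real algebraic group.
Choose $N$ entries $z_1,\dots,z_N$ of $g-\mathbb{I}$ that form coordinates near $e$.
Every entry of $g$ is a power series in $z$ that is algebraic over $\mathbb{C}(z)$.
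Let $\Bbbk$ be an algebraic closure of the rational function field $\mathbb{C}(a_1,\dots,a_N)$, and substitute $z=t^qa$.
This multiplies the order of vanishing of every series by $q$.
By Puiseux's theorem, we can fix $q$ so that the distinct eigenvalues $\lambda_i$ of $g$ lie in $1+t\Bbbk[[t]]$.

The entries and eigenvalues of $g$ generate a finite extension $\mathbb{K}\subset\Bbbk((t))$ of $\Bbbk(t)$, which is stable under $d/dt$.
The \emph{height} of $u\in\mathbb{K}$ is its number of poles, with multiplicity, on the smooth projective curve of $\mathbb{K}$.
Heights are subadditive under sums, products, and quotients.
If $u$ has height $D$, then $du/dt$ has height at most $2D+C$, and $|\ord_tu|\le D$ when $u\ne0$.
The series $\ell_i=\log\lambda_i$ have derivatives in $\mathbb{K}$.

\emph{2) The form of $\ev(P)$.}
For $P\in U_n$, the operation $f\mapsto f_P$ sends the resolvent $(\zeta\mathbb{I}-g)^{-1}$ to $B(\zeta,g)/\det(\zeta\mathbb{I}-g)^{n+1}$, where $B$ is a polynomial matrix of degree $O(n+1)$.
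For a polynomial $\varphi$, differentiating Cauchy's formula for $\varphi(g)$ gives the algebraic identity
\[
\varphi_P(g)=\sum_i\operatorname*{Res}_{\zeta=\lambda_i}\frac{\varphi(\zeta)B(\zeta,g)}{\det(\zeta\mathbb{I}-g)^{n+1}} .
\]
Let $\varphi$ run through the Taylor polynomials of $\log$ at $1$ and pass to the $t$-adic limit.
Each component of $\x_P$ then has the form $u_0+\sum u_i\ell_i$.
The $u_i$ are polynomials of degree $O(n+1)$ in the entries of $g$, the $\lambda_i^{\pm1}$, and the $(\lambda_i-\lambda_j)^{-1}$.
The same holds with $g^{-1}$ in place of $g$.

List the monomials of degree at most two in the $\ell_i$ as $M_1=1,M_2,\dots,M_J$, in order of nondecreasing degree.
By the Leibniz rule, each component of $\ev(P)$ is $\sum_ju_jM_j$ with coefficients of height $O(n+1)$.

\emph{3) Elimination.}
We show by induction on $j$ that a nonzero $f=\sum_{i\le j}u_iM_i$ with coefficients of height at most $D$ satisfies $\ord_tf\le C_j(D+1)$.
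We may assume $u_j\ne0$.
The derivative $f_1$ of $f/u_j$ is a combination of $M_1,\dots,M_{j-1}$ with coefficients of height $O(D+1)$.
If $f_1=0$, then $f/u_j$ is a nonzero constant and $\ord_tf\le D$.
Otherwise $\ord_tf\le D+1+\ord_tf_1$, and the induction hypothesis applies.
Since $J$ does not depend on $n$, the lemma follows.

\section{Proof of Theorem~\ref{thm:simple}: The Mean}\label{app:mean}

In this appendix and the next, $\g$ is complex simple and $G$ is its simply connected complex group.
Fix a maximal torus $\mathbb{T}$ with Lie algebra $\ft$ and Weyl group $\cW$.
Let $\alpha_i$ be the simple roots, $\varpi_i$ the fundamental weights, and $\rho=\sum\varpi_i$.
The Killing form $(\cdot,\cdot)$ identifies $\g$ and $\ft$ with their duals.
Let $\cZ$ be the center of $U$ and $z\mapsto\hat z\in\mathbb{C}[\ft]^{\cW}$ the Harish-Chandra isomorphism.
Put $\mathfrak{m}_\lambda=\{z\in\cZ:\hat z(\lambda)=0\}$.
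The simple module of highest weight $\lambda$ is $L(\lambda)$.
We use two known results.

\emph{Fact A.}
The associated variety of a prime ideal of $U$ that contains $\mathfrak{m}_\rho$ is the closure of a special nilpotent orbit.
There is a smallest nonzero special orbit $\cO$, and $\dim\cO=2\hh-2$.
For each $i$, the annihilator of $L(-\alpha_i)$ has associated variety $\overline{\cO}$.
(Such prime ideals are primitive \cite{dixmier}.
Their varieties are determined in \cite{borho,barbasch}; see also \cite{bai} for the orbit $\cO$ and its highest weight modules.)

\emph{Fact B} \cite{hotta}.
Let $\fs$ be a complex simple Lie algebra.
Let $\mathcal{M}$ be the simple module over the polynomial differential operators on $\fs$ that is supported on the nilpotent cone and corresponds to the trivial local system on the regular orbit.
Its Fourier transform has full support.
Thus no nonzero constant-coefficient operator acts locally nilpotently on $\mathcal{M}$.

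By Chevalley's restriction theorem, for each $\lambda\in\ft$ there is a conjugation-invariant formal series $\chi_\lambda$ with
\[
\chi_\lambda(e^X)=\frac{\sum_{w}\det(w)e^{(w\lambda,X)}}{\sum_w\det(w)e^{(w\rho,X)}},\qquad X\in\ft .
\]
Its coefficients are polynomials in $\lambda$, and $\chi_\rho=1$.
By Weyl's character formula, $z\chi_\lambda=\hat z(\lambda)\chi_\lambda$ when $\lambda-\rho$ is dominant integral.
Hence this holds for all $\lambda$.
Put $\psi_{\nu,\lambda}=\partial_s|_0\chi_{\lambda+s\nu}$.
Then
\begin{equation}\label{eq:zpsi}
z\psi_{\nu,\lambda}=\hat z(\lambda)\psi_{\nu,\lambda}+(\partial_\nu\hat z)(\lambda)\chi_\lambda .
\end{equation}

Let $\mathcal{F}$ be the space of series with exponent at most $2\hh-2$.
By Lemma~\ref{lem:calc}, it contains the regular functions on $G$, and it is stable under multiplication by them and under Lie derivatives.
We show in three steps that it contains the components of $\x$.

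\emph{1) The series $\psi_{\nu,\rho}$ lie in $\mathcal{F}$.}
By linearity, take $\nu=\varpi_i$.
Form the Verma module over $\mathbb{C}[s]/(s^2)$ with highest weight $s\varpi_i$ and generator $v$.
It is graded by the root lattice.
Let $M$ be its quotient by the largest graded submodule with zero top component.

Let $f_j$ be the Chevalley lowering operators.
The vectors $f_jsv$ for all $j$, and $f_jv$ for $j\ne i$, are killed by all raising operators.
So they vanish in $M$.
Thus $sM=\mathbb{C}sv$ is a trivial module, and the part $M'$ of $M/sM$ below the top is generated by the singular vector $f_iv$.
A proper submodule of $M'$ has no weight $-\alpha_j$.
Its graded components, viewed in $M$, therefore form a submodule with zero top component, and so they vanish.
Hence the composition factors of $M$ are trivial or equal to $L(-\alpha_i)$.
The annihilator $J$ of $M$ contains the product of their annihilators, so by Fact A its variety lies in $\overline{\cO}$.

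A central element $z$ acts on $v$ by $\hat z(\rho)+s(\partial_\nu\hat z)(\rho)$.
By (\ref{eq:zpsi}), $J\cap\cZ$ kills $\psi_{\nu,\rho}$.
Complete reducibility gives $J=(J\cap\cZ)\oplus[\g,J]$, and $\langle\cdot,\psi_{\nu,\rho}\rangle$ vanishes on commutators.
So this functional vanishes on the ideal $J$, which means $J\subseteq I(\psi_{\nu,\rho})$.

\emph{2) The series $\psi_{\nu,\lambda}$ lie in $\mathcal{F}$ for integral $\lambda$.}
Since $\psi_{w\nu,w\lambda}=\det(w)\psi_{\nu,\lambda}$, we may take $\lambda$ dominant.
Multiply $\psi_{\nu,\rho}$ by the regular class function $\sum_{\beta}e^\beta$, where $\beta$ runs over the orbit $\cW(\lambda-\rho)$.
This shows that $\sum_\beta\psi_{\nu,\rho+\beta}\in\mathcal{F}$.
If $\rho+\beta=w\lambda$, then $|\beta|=|\lambda-\rho|$ gives $(w\lambda,\rho)=(\lambda,\rho)$, which forces $w\lambda=\lambda$.
Thus $\psi_{\nu,\lambda}$ is the only term whose second index lies in $\cW\lambda$.
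By (\ref{eq:zpsi}), each term is killed by $\mathfrak{m}_{\rho+\beta}^2$.
The Chinese remainder theorem gives a central element that maps the sum to $\psi_{\nu,\lambda}$.

\emph{3) The components of $\x$ lie in $\mathcal{F}$.}
Let $\nabla$ be the gradient formed with the right Lie derivatives and the Killing form.
Take a regular class function $f$, with $f=\sum c_\beta e^\beta$ on $\mathbb{T}$.
For $X\in\ft$ we have $f(e^{sX})=\sum c_\beta\chi_{\rho+s\beta}(e^X)$.
Differentiating at $s=1$ gives
\[
(\nabla f,\x)=\sum c_\beta\psi_{\beta,\rho+\beta}\in\mathcal{F}.
\]
Let $B_f$ be the matrix of right Lie derivatives of $\nabla f$.
It is regular and equivariant under conjugation.
On $\mathbb{T}$ it preserves $\ft$ and restricts to the Hessian of $f|_{\mathbb{T}}$.
Equivariant series that agree on $\ft$ are equal, so
\[
\nabla(\nabla f,\x)=B_f\x+\nabla f .
\]
Hence $B_f\x$ has components in $\mathcal{F}$.

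The coefficients of the characteristic polynomial of the Hessian lie in $\mathbb{C}[\mathbb{T}]^{\cW}$, so they extend to regular class functions.
Let $\delta_f$ be the determinant of the Hessian.
By the Cayley--Hamilton theorem and equivariance, $\delta_f\x$ is a regular matrix times $B_f\x$.
So $\delta_f\x$ has components in $\mathcal{F}$.

The functions $\delta_f$ have no common zero on $\mathbb{T}$.
Indeed, given a $\cW$-orbit, choose a regular function whose two-jet at each point $t$ of the orbit is that of $te^X\mapsto(X,X)$.
Its average over $\cW$ has the same jets.
The Nullstellensatz and another averaging give $1=\sum u_j\delta_{f_j}$ with $u_j\in\mathbb{C}[\mathbb{T}]^{\cW}$.
This proves $\gamma_1\le2\hh-2$.

\emph{4) Equality.}
The series $(\x,\x)$ is the Laplacian of $\chi_\lambda$ with respect to $\lambda$, evaluated at $\rho$.
So $\mathfrak{m}_\rho^3$ kills it, and also kills $\x=\frac12\nabla(\x,\x)$.
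The minimal primes over $I(\x)$ therefore contain $\mathfrak{m}_\rho$.
By Fact A, $V(\x)$ is a union of closures of special orbits.
It is nonzero by Proposition~\ref{prop:nil} and has dimension at most $2\hh-2$.
We conclude that
\begin{equation}\label{eq:V1}
V(\x)=\overline{\cO},\qquad\gamma_1=2\hh-2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:simple}: The Covariance}\label{app:cov}

If all roots have the same length, let $\fa\subseteq\ft$ be spanned by one simple root.
Otherwise let $\fa$ be spanned by the two simple roots joined by a multiple edge.
Put $m=\dim\fa\in\{1,2\}$.
The root vectors of the roots in $\fa$ generate a simple subalgebra $\fs$ of type $\mathrm{A}_1$, $\mathrm{B}_2$, or $\mathrm{G}_2$.
Let $\mathfrak{z}$ be the orthogonal complement of $\fa$ in $\ft$, and put $\mathfrak{l}=\fs\oplus\mathfrak{z}$.
The subscripts $\fs$ and $\mathfrak{l}$ denote orthogonal projections.
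For regular semisimple $X\in\fs$, let $\Pi(X)$ be the orthogonal projection of $\fs$ onto the centralizer of $X$.

\emph{1) Reduction to a constant-coefficient equation.}
Let $P\in I(\x\x^T)$ have degree $n$ and symbol $\sigma$.
We claim that
\begin{equation}\label{eq:const}
(\sigma|_{\fs})(\partial)\,\Pi=0 .
\end{equation}
In exponential coordinates, $(\x\x^T)_P=0$ is an identity between meromorphic functions on $\g$.
So it holds with $\x$ replaced by any analytic local inverse of $\exp$.

Choose $X_0\in\mathfrak{z}$ such that the fixed space of $\Ad(e^{X_0})$ is $\mathfrak{l}$.
The map $(Y,Y')\mapsto e^Ye^{X_0+Y'}e^{-Y}$ on $\mathfrak{l}^\perp\times\mathfrak{l}$ is a local isomorphism at the origin.
Hence $e^{tX}e^{X_0}$ is conjugate, by an element tending to $e$ as $t\to0$, to $\exp(X_0+tX_{\mathfrak{l}}+O(t^2))$, with the remainder in $\mathfrak{l}$.
Let $X\in\g$ vary near a point of $\fa$ that is regular in $\fs$.
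Diagonalizing in $\mathfrak{l}$ gives
\[
e^{tX}e^{X_0}=\exp\big(\Ad(\kappa)(X_0+tY)\big),
\]
where $\kappa(t,X)\in G$ and $Y(t,X)\in\ft$ are analytic up to $t=0$.
The element $\kappa_0=\kappa(0,X)$ lies in the subgroup of $\fs$ and carries $\fa$ to the centralizer of $X_{\fs}$ in $\fs$.

For $\nu\in\fa$ with $\exp\nu=e$ and fixed small $t\ne0$, the expression $\Ad(\kappa)(X_0+tY+\nu)$ is a local inverse of $\exp$.
In the coordinate $X$, the operator $f\mapsto t^nf_P$ tends to $\sigma(\partial)$ as $t\to0$.
Passing to the limit and taking the $\fs\otimes\fs$ component, we find that $\sigma(\partial)$ kills $\Ad(\kappa_0)\nu\otimes\Ad(\kappa_0)\nu$.
The tensors $\nu\otimes\nu$ span the symmetric square of $\fa$.
So $\sigma(\partial)$ kills $\Pi(X_{\fs})$, which proves (\ref{eq:const}).

\emph{2) Only the zero operator kills $\Pi$.}
Let $u_1=(X,X),\dots,u_m$ be basic invariant polynomials of $\fs$.
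Their gradients span the centralizer at regular points, and they are independent at regular nilpotent points \cite{kostant}.
With the Gram matrix $\Lambda_{ij}=(\nabla u_i,\nabla u_j)$,
\[
\Pi=\sum_{i,j}(\Lambda^{-1})_{ij}\,\nabla u_i\otimes\nabla u_j .
\]
Write $\mathcal{S}=\mathbb{C}[\fs]$.
If $m=1$, then $\Lambda^{-1}=1/(4u_1)$, and we put $\mathcal{H}=\mathcal{S}[u_1^{-1}]/\mathcal{S}$.

If $m=2$, the Weyl group of $\fs$ is dihedral.
In polar coordinates on the root plane we can take $u_1=r^2$ and $u_2=r^{2j}\cos2j\theta$, with $j=2$ for $\mathrm{B}_2$ and $j=3$ for $\mathrm{G}_2$.
Then $\det\Lambda=16j^2D_+D_-$ with $D_\pm=u_1^j\pm u_2$, and
\[
(\Lambda^{-1})_{22}=\frac{u_1}{4j^2D_+D_-}.
\]
In this case we put
\[
\mathcal{H}=\mathcal{S}[(D_+D_-)^{-1}]\big/\big(\mathcal{S}[D_+^{-1}]+\mathcal{S}[D_-^{-1}]\big).
\]

In both cases $\mathcal{H}$ is the top local cohomology module of $\mathcal{S}$ along the nilpotent cone.
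Along the regular orbit it is simple and coincides with the module $\mathcal{M}$ of Fact B.
The class of $(\Lambda^{-1})_{mm}$ in $\mathcal{H}$ is nonzero at a regular nilpotent point.
For $m=1$ this is clear.
For $m=2$, the pair $D_+,D_-$ is a regular sequence, so vanishing would mean $u_1\in(D_+,D_-)=(u_1^j,u_2)$ in the local ring.
That is false, because $u_1,u_2$ are part of a coordinate system and $j\ge2$.

Since the gradients are independent there, the class of $\Pi$ is nonzero as well.
So $\mathcal{M}$ is a subquotient of the module generated by the entries of $\Pi$.
A constant-coefficient operator that kills $\Pi$ acts locally nilpotently on this module, and it is zero by Fact B.
With (\ref{eq:const}), this gives $\fs\subseteq V(\x\x^T)$.

\emph{3) The lower bound.}
By Lemma~\ref{lem:calc}(c), $V(\x\x^T)$ is $G$-stable.
It therefore contains $\Ad(G)\fa$, whose dimension is $m$ plus the number of roots not orthogonal to $\fa$.
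In types A, D, E that number is $4\hh-6$ \cite[Ch.~VI, \S1.11]{bourbaki}.
It is $2n^2-2(n-2)^2=4\hh-8$ in types $\mathrm{B}_n$ and $\mathrm{C}_n$, it is $48-8=4\hh-8$ in type $\mathrm{F}_4$, and it is $12$ in type $\mathrm{G}_2$.
So $\gamma_2$ is at least the value in (\ref{eq:gamma2}).
In type $\mathrm{G}_2$ this value is $\dim\g$, which bounds every exponent, and the proof is complete.
In the other types it is $4\hh-4-m$.

\emph{4) The upper bound.}
Let $\cA=U/I(\x)$.
Let $\mathcal{B}$ and $J$ be the image and kernel of the homomorphism $U\to\cA\otimes\cA$ given by $Y\mapsto Y\otimes1+1\otimes Y$.
By the Leibniz rule and Lemma~\ref{lem:calc}(c), $J$ kills every product $ff'$ in the last sentence of Theorem~\ref{thm:simple}.
Since $\gamma_1\le4\hh-4-m$, it suffices to show that the image of $U_n$ in $\mathcal{B}$ has dimension $O(n^{4\hh-4-m})$.

The associated graded algebra $\cR$ of $\cA\otimes\cA$ is a finitely generated Poisson algebra, possibly with nilpotent elements.
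By (\ref{eq:V1}) its underlying variety is $\overline{\cO}\times\overline{\cO}$, of dimension $4\hh-4$.
Choose $m$ elements of $\cZ$ whose symbols are algebraically independent on $\fa$.
By Step 2, the symbols of $J$ vanish on $\fa$, so the images of these elements in $\cA\otimes\cA$ are algebraically independent.
Hence the invariants of the diagonal action of $G$ on $\cA\otimes\cA$ grow at least like $n^m$.

By complete reducibility, the associated graded algebra of these invariants is the finitely generated algebra $\cR^G$.
It therefore has dimension at least $m$.
So there are invariants $c_1,\dots,c_m\in\cA\otimes\cA$ whose symbols $\bar c_i$ are algebraically independent on $\cO\times\cO$.
Invariants commute with $\mathcal{B}$.
Thus the derivations $\partial_i=\{\bar c_i,\cdot\}$ kill the symbols of all elements of $\mathcal{B}$, and it remains to bound their common kernel $\cR'$.

The manifold $\cO\times\cO$ is symplectic, so the vector fields $\partial_i$ are independent at some point $o$ of it.
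Choose $s_1,\dots,s_m\in\cR$ vanishing at $o$ with $(\partial_is_j)(o)=\delta_{ij}$.
In the local ring $\cR_o$, suitable linear combinations $\partial_i'$ of the $\partial_i$ satisfy $\partial_i's_j=\delta_{ij}$.
Let $\mathfrak{q}=(s_1,\dots,s_m)\cR_o$.
The derivation $\sum s_i\partial_i'$ acts on $\mathfrak{q}^l/\mathfrak{q}^{l+1}$ as multiplication by $l$.
So an element of $\cR'$ whose image lies in $\mathfrak{q}$ has image in every power of $\mathfrak{q}$.
By Krull's intersection theorem it vanishes in $\cR_o$.

Such an element belongs to the ideal $\mathfrak{b}\subset\cR$ of elements whose support is not the whole variety.
This ideal is homogeneous and stable under $G\times G$.
It is therefore supported on the boundary of $\cO\times\cO$, which has dimension at most $4\hh-6$ because nilpotent orbits have even dimension.
The image of $\cR$ in $\cR_o/\mathfrak{q}$ is a finitely generated algebra of dimension $4\hh-4-m$.
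Counting the image and the kernel of $\cR'\to\cR_o/\mathfrak{q}$, we obtain
\[
\dim(\cR'\cap\cR_{\le n})=O(n^{4\hh-4-m})+O(n^{4\hh-6}).
\]
Since $m\le2$, this is the required bound, and Theorem~\ref{thm:simple} is proved.

\end{document}
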